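# Nonlinear Synaptic Interactions Cannot Hide Delays: On the Complexity of Learning a Spiking Neuron from Its Firing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Schmitt's model of a spiking neuron with real-valued delays and nonlinear synaptic interactions. We ask whether the interactions can conceal the delays from a learner who observes firing times. We show that they cannot, whatever the interactions are. The input distribution is arbitrary, except that each spike carries a small independent Gaussian jitter. The sensitivity of the firing time to a delay then equals, up to constant factors and a second-order term, the largest step between adjacent bins of an ordinary input-output correlogram.

This yields a characterization of efficient learnability. Under mild closure conditions, a class of neurons with unknown delays is learnable from firing times in polynomial time if and only if its Boolean firing rules are PAC learnable. In particular, neurons with synaptic clusters of bounded size are learnable when the delays, weights, clusters, and interactions are all unknown. No margin is required. Under a standard cryptographic assumption, learning becomes intractable when the firing times are measured slightly more coarsely than the jitter, or when a single hidden neuron is added.

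**Keywords:** spiking neurons, delay learning, synaptic clusters, cross-correlogram, PAC learning, smoothed analysis

## 1 Introduction

The response of a nerve cell depends on when its inputs arrive and on how the dendrites combine them. Schmitt [15] introduced a model with both features. Each synapse emits a rectangular pulse after an adjustable delay, and simultaneous pulses interact nonlinearly within clusters. He bounded the number of examples needed to learn the firing time of networks of such neurons. Such bounds say nothing about the computation needed to use the examples.

There is reason to expect the two features to be harder together than apart. The classical way of measuring a delay is to look for a peak or a trough in the correlogram of input and output spikes [1, 14]. A nonlinear interaction, however, can make a synapse excitatory in one context and inhibitory in another. For Boolean functions such as parity, these effects cancel in all pairwise statistics. It therefore seems possible that one must know the interactions to find the delays, and know the delays to learn the interactions. Can nonlinear interactions hide a delay in this way?

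In this article we show that they cannot. Consider the start or the end of a pulse, and postpone it slightly. If the firing time changes then, to first order, there are only two possibilities. Either this event itself triggers the spike, or it had been vetoing a spike that is now released. Triggering puts an atom into the correlogram. Vetoing puts a downward step into it, and the direction of the step does not depend on the context. Theorem 1 makes this quantitative for every Boolean firing rule and every slightly jittered input distribution.

From this we derive that unknown real delays add only a polynomial overhead to the cost of learning the firing rule (Theorem 2). Neurons with clusters of bounded size, or with a bounded number of divisive branches, are thus learnable in polynomial time with arbitrary real weights.

The closest earlier results are negative. Maass and Schmitt [11] and Šíma and Sgall [16] proved that fitting a single linear neuron with delays to binary labels is NP-hard. Our setting differs in that the labels are firing times and the hypothesis may have several synapses per input, as in [4]. Memmesheimer et al. [13] learn weights by turning prescribed firing times into classification constraints. We use this idea too, but it presupposes that the pulses are known. Delays have been trained successfully in experiments by gradient methods [9, 10] and chosen by linear correlation [8], without guarantees of polynomial-time learning.

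The perturbation of a worst-case input distribution is borrowed from smoothed analysis [2, 17]. The benefit of seeing inputs change one at a time is known from learning with random walks [5]. In our setting the times of these changes are unknown, and observation ends with the first spike. We know of no earlier efficient learner for unknown real delays that covers nonlinear interactions or arbitrarily dependent inputs.

Section 2 defines the neuron and Section 3 the learning problem. The correlogram is analyzed in Section 4, and the characterization is proved in Section 5. Section 6 removes the jitter for neurons with small integer coefficients. Section 7 gives the hardness results. We discuss the scope of the results in Section 8 and conclude in Section 9.

## 2 Spiking Neurons and Their Firing Rules

A neuron has $n$ synapses, each with its own input node. Input $j$ fires at time $x_j\in\mathbb R\cup\{\infty\}$, where $\infty$ stands for silence. Synapse $j$ has a delay $d_j\in[0,\Delta]$, and its *activity* is

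$$
z_j(t)=\begin{cases}1&\text{if } x_j+d_j\le t<x_j+d_j+1,\\ 0&\text{otherwise.}\end{cases}
$$

For finite $x_j$, we call the times $x_j+d_j$ and $x_j+d_j+1$ the *events* of synapse $j$.

In the model of [15], the membrane potential is a sum over possibly overlapping *clusters* $I\subseteq\{1,\dots,n\}$. The contribution of $I$ is a rational function of the weights of its active synapses, and each active subset has its own such function. Once the weights are fixed, the potential has the form $P(z(t))$ for some $P:\{0,1\}^n\to\mathbb R$. Given a threshold $\theta$, we define the *firing rule* $g:\{0,1\}^n\to\{0,1\}$ by

$$
g(z)=1\iff P(z)\ge\theta .
$$

We assume that the neuron does not fire at rest, that is, $g(0)=0$. Every such rule can be realized by one cluster with constant interactions. The *firing time* is

$$
f(x)=\min\{t\in\mathbb R: g(z(t))=1\},
$$

with $f(x)=\infty$ if there is no such $t$. Thus we observe the neuron on the whole time axis, where [15] uses a given interval, and we denote silence by $\infty$ instead of $0$.

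A finite firing time is always an event. Further, replacing the delay vector $d$ by $d+v$ replaces $f(x)$ by $f(x+v)$.

## 3 Learning from Firing Times

Let $0<\sigma\le1$. A random input is *$\sigma$-jittered* if it has the form

$$
X=B+\sigma G,
$$

where $B$ has an arbitrary distribution on $(\mathbb R\cup\{\infty\})^n$ and $G$ is an independent standard Gaussian vector. The neuron and the learner both receive $X$. Given $B$, the finite coordinates of $X$ are independent and have densities bounded by $1/(2\sigma)$.

An *example of resolution $\rho$* is a random pair $(X,Y)$ with $|Y-f(X)|\le\rho$. Here and below, $\infty$ is close only to itself. Examples are independent and identically distributed. Otherwise the error in $Y$ is arbitrary and may depend on $X$.

A *class of rules* $\mathcal C$ consists of sets $\mathcal C_n$ of Boolean functions in $n$ variables. We always require closure under permuting variables and adding irrelevant ones. Size bounds are expressed through $n$, as in "DNF formulas with at most $n$ terms." The class is *closed under gating* if $g\in\mathcal C_n$ implies $z_0\wedge g\in\mathcal C_{n+1}$. For a neuron, gating amounts to adding one strong synapse in a cluster of its own and raising the threshold.

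The class is *PAC learnable* if some algorithm has the following property for every $g\in\mathcal C_n$ and every distribution on $\{0,1\}^n$. From random pairs $(z,g(z))$ it finds, with probability $1-\delta$ and in time polynomial in $n,1/\varepsilon,1/\delta$, a hypothesis with error at most $\varepsilon$. Hypotheses may have any form that can be evaluated in polynomial time.

We say that $\mathcal C$ is *learnable from firing times* if there are a polynomial $q=q(n,(1+\Delta)/\sigma,1/\varepsilon,1/\delta)$ and an algorithm with running time $q$ such that the following holds. Take any neuron with rule in $\mathcal C_n$ and delays in $[0,\Delta]$, and any $\sigma$-jittered input. Given $n,\Delta,\sigma,\varepsilon,\delta$ and examples of resolution $\sigma/q$, the algorithm finds with probability $1-\delta$ a hypothesis $\hat f$ satisfying

$$
\Pr\big[\,|\hat f(X)-f(X)|\le\varepsilon\sigma\,\big]\ge1-\varepsilon .
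$$

Algorithms read polynomially many bits of each time. The jitter may be inverse polynomially small.

## 4 Delays and the Correlogram

The *lag* of input $j$ is $Z_j(x)=f(x)-x_j$ if both terms are finite, and $\infty$ otherwise. The distribution of $Z_j(X)$ is the *correlogram* of input $j$. Fix a bin width $\eta=u\sigma$ with $0<u<1$, and let

$$
H_j(a)=\Pr[a-\eta\le Z_j(X)<a]-\Pr[a\le Z_j(X)<a+\eta]
$$

be the step between the two bins that meet at $a$. We compare it with the *sensitivity*

$$
S_j=\Pr[f(X+\eta e_j)\ne f(X)],
$$

where $e_j$ is the $j$-th unit vector. The step can be observed passively. The sensitivity describes what would happen if $d_j$ were increased by $\eta$.

**Theorem 1.** *Consider a neuron with an arbitrary firing rule and a $\sigma$-jittered input. Let $h_j=\sup_a|H_j(a)|$.*

*(a) If $|a-d_j-k|>\eta$ for all $k\in\{-1,0,1,2\}$, then $|H_j(a)|\le2n^2u^2$.*

*(b) The sensitivity satisfies*

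$$
\tfrac12\,(h_j-nu^2)\;\le\;S_j\;\le\;27\,h_j+10\,n^2u^2 .
$$

By (b), a delay that matters to first order in $u$ produces a step. By (a), the position of this step gives the delay up to four possibilities. The proof compares the runs on $X$ and $X+\eta e_j$.

*Proof.* Put $X'=X+\eta e_j$ and measure time from $X_j$ in both runs. The two firing times are then

$$
T=Z_j(X),\qquad T'=Z_j(X')+\eta,
$$

and $S_j=\Pr[T\ne T']$. If $X_j=\infty$, both are infinite, and this case contributes to none of the events considered below. Synapse $j$ has its events in $D=\{d_j,d_j+1\}$ in the first run and in $D+\eta$ in the second. All other events are common to both runs. The activity vectors $z(t)$ and $z'(t)$ agree outside the two windows

$$
W_b=[d_j+b,\;d_j+b+\eta),\qquad b=0,1 .
$$

Consequently,

$$
T\ne T'\quad\Longrightarrow\quad\min(T,T')\in W_0\cup W_1. \tag{1}
$$

*Three estimates.* Let $I\subseteq\mathbb R\setminus D$ be a Borel set of measure $|I|$. If $T\in I$, one of the at most $2(n-1)$ events of the other synapses lies in $I$. Hence

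$$
\Pr[T\in I\mid B,X_j]\le n|I|/\sigma. \tag{2}
$$

In particular, the finite atoms of the correlogram lie in $D$. Given $B$, the laws of $X_j$ and $X_j+\eta$ have total variation distance at most $u/2$. Together with (2), this gives

$$
\big|\Pr[T'-\eta\in I]-\Pr[T\in I]\big|\le nu^2/2\qquad\text{if } I\cap D=\emptyset,\ |I|\le\eta. \tag{3}
$$

The likelihood ratio of the shift is $\Lambda=\exp(uG_j-u^2/2)$, and $\mathbb E(\Lambda-1)^2=e^{u^2}-1\le2u^2$. For every Borel set $I$, the Cauchy–Schwarz inequality therefore yields

$$
\big|\Pr[T'-\eta\in I]-\Pr[T\in I]\big|\le\sqrt{2u^2\Pr[T\in I]}\le\Pr[T\in I]+u^2/2. \tag{4}
$$

Call a synapse $l\ne j$ *near* if it has an event in the closure of $W_0\cup W_1$. For this to happen, its pulse must start in a set of measure at most $3\eta$. Given $B$ and $X_j$, the synapses are near independently, each with probability at most $3u/2$.

*Part (a).* Let $J=[a,a+\eta)$. By the assumption on $a$, the interval $[a-\eta,a)$ avoids $D$, and $J$ avoids $D\cup(D+\eta)$. By (3),

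$$
|H_j(a)|\le nu^2/2+\Pr[\text{exactly one of }T,T'\text{ lies in }J].
$$

Suppose that exactly one of them lies in $J$. Then some synapse $l\ne j$ has an event in $J$.

Moreover, some synapse $l'$ is near. Otherwise (1) would force $T=d_j+b$ for some $b$. We would then have $z'(d_j+b+\eta)=z(d_j+b)$ and thus $T'=d_j+b+\eta$, so neither time would lie in $J$.

Finally, $l\ne l'$. Indeed, both events of a near synapse lie in the intervals $[d_j+k,d_j+k+\eta]$ with $k\in\{-1,0,1,2\}$, and $J$ avoids these. By independence, such a pair $l,l'$ exists with probability at most $n^2\cdot u\cdot 3u/2$. This proves (a).

*Part (b), lower bound.* Let $A=\Pr[T\in D]$. Almost surely $T'\notin D$, so $A\le S_j$. For any $a$, apply (3) to $[a-\eta,a)\setminus D$ and (4) to $[a-\eta,a)\cap D$. This gives

$$
|H_j(a)|\le S_j+nu^2/2+A+u^2/2\le2S_j+nu^2 .
$$

*Part (b), upper bound.* For $e\in D$ we have

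$$
\lim_{a\downarrow e}H_j(a)-H_j(e)=2\Pr[T=e],
$$

because $e\pm\eta$ are not atoms. Hence $A\le2h_j$.

Let $E$ be the event that $T\in D$, or $T'\in D+\eta$, or two different synapses are near. Using (4) for the second possibility, we get

$$
\Pr[E]\le A+(2A+u^2/2)+\tfrac98n^2u^2\le6h_j+2n^2u^2. \tag{5}
$$

The central claim is that, outside $E$, postponing the pulse can only make the neuron fire *earlier*:

$$
T\ne T'\quad\Longrightarrow\quad T'<T,\ \text{ and for some } b,\ \ T'\in W_b,\ T\notin W_b. \tag{6}
$$

To see this, let $t=\min(T,T')$. By (1), $t\in W_b$ for some $b$. Since $E$ does not occur, $t$ is an event of a synapse other than $j$, and it is the only such event in the closure of $W_b$.

Suppose that $t=T$. At time $d_j+b+\eta$, synapse $j$ has made the same transition in the second run that it made at $d_j+b$ in the first. No other synapse has changed since $t$. Thus $z'(d_j+b+\eta)=z(t)$, and $g$ takes the value $1$ on this vector. It follows that $T'\in(t,d_j+b+\eta]$. The only event of the second run in this interval is its right endpoint. So $T'\in D+\eta$, contrary to our assumption.

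Hence $t=T'<T$. The first run has no event in $W_b$ after $t$, so $T\notin W_b$. This proves (6).

Let $V_b$ be the event that $E$ does not occur, $T\ne T'$, and $T'\in W_b$. By (6), on $V_b$ the window $W_b$ contains $T'$ but not $T$. Conversely, suppose that $E$ does not occur and $W_b$ contains $T$ but not $T'$. Then (6) places $T'$ in an earlier window, so $b=1$ and $V_0$ occurs. Therefore

$$
\begin{aligned}
\Pr[T'\in W_0]-\Pr[T\in W_0]&\ge\Pr[V_0]-\Pr[E],\\
\Pr[T'\in W_1]-\Pr[T\in W_1]&\ge\Pr[V_1]-\Pr[V_0]-\Pr[E].
\end{aligned}
$$

By (3) with $I=W_b-\eta$, each left-hand side is at most $H_j(d_j+b)+nu^2/2$. Writing $\kappa=h_j+nu^2/2+\Pr[E]$, we obtain $\Pr[V_0]\le\kappa$ and $\Pr[V_1]\le2\kappa$. With (5) and (6),

$$
S_j\le\Pr[E]+3\kappa\le27h_j+10n^2u^2. \qquad\square
$$

## 5 Neurons with Arbitrary Interactions

We now show that the complexity of learning a neuron is that of learning its firing rule.

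**Theorem 2.** *If a class of rules $\mathcal C$ is PAC learnable, then it is learnable from firing times. If $\mathcal C$ is closed under gating, the converse also holds.*

*In the first statement, the hypothesis is a single neuron with polynomially many synapses per input. Its firing rule is the output of the PAC learner.*

Placing the delays on a fine grid does not prove this. A grid of width $\eta$ mislabels a fraction of the examples that is of order $\eta$. It also creates a number of variables of order $1/\eta$, and the PAC learner may ask for at least that many examples. So wrong labels remain however fine the grid is, and the learner need not tolerate any.

Theorem 1 lets us reduce the error without adding variables. Sensitive delays are located precisely, with four candidates each. For the other delays, a coarse grid that is independent of $\eta$ suffices. The next two lemmas treat these cases. In both, $\eta=u\sigma$ with $0<u<1/10$.

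**Lemma 3.** *Let $\rho\le\sigma u^2/16$. From $O(u^{-4}\log(2n/\delta))$ examples of resolution $\rho$ one can compute in polynomial time a set $Q\subseteq\{1,\dots,n\}$, and four numbers for each $j\notin Q$, such that with probability at least $1-\delta/3$:*

*(i) for each $j\notin Q$, one of the four numbers is within $2\eta$ of $d_j$;*

*(ii) for each $j\in Q$, we have $S_j\le172\,n^2u^2$.*

*Proof.* With $F(a)=\Pr[Z_j(X)<a]$ we have

$$
H_j(a)=2F(a)-F(a-\eta)-F(a+\eta).
$$

Define $\tilde H_j$ in the same way from the observed lag $Y-X_j$, and let $\hat H_j$ be its empirical version. The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that an empirical distribution function based on $m$ samples has uniform error greater than $\gamma$ with probability at most $2e^{-2m\gamma^2}$. So with probability $1-\delta/3$ we have $|\hat H_j-\tilde H_j|\le u^2$ everywhere, for all $j$. Assume this from now on.

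Call $a$ *regular* if it has distance greater than $\rho$ from the six points $e,e\pm\eta$ with $e\in\{d_j,d_j+1\}$. For regular $a$, inequality (2) gives

$$
|\tilde H_j(a)-H_j(a)|\le8n\rho/\sigma\le nu^2/2 .
$$

The six points divide the line into intervals of length at least $\eta$, which we take to be open on the left. On each of them $H_j$ is Lipschitz with constant $4n/\sigma$, again by (2). Every point is within $2\rho$ of a regular point of its own interval. Hence

$$
h_j\le\sup_a|\hat H_j(a)|+u^2+nu^2. \tag{7}
$$

Put $j$ into $Q$ if $|\hat H_j|\le4n^2u^2$ everywhere. As $\hat H_j$ is a step function, this can be checked by sorting. For $j\in Q$, inequality (7) gives $h_j\le6n^2u^2$, and Theorem 1(b) gives (ii).

For $j\notin Q$, choose $a$ with $|\hat H_j(a)|>4n^2u^2$ and output $a+1,a,a-1,a-2$. If none of these were within $2\eta$ of $d_j$, then $a$ would be regular, and Theorem 1(a) would imply

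$$
|\hat H_j(a)|\le2n^2u^2+nu^2/2+u^2<4n^2u^2 .
$$

This contradicts the choice of $a$. □

**Lemma 4.** *Suppose that $S_j\le s$ for all $j\in Q$. Let $v$ vanish outside $Q$, and let its entries be multiples of $\eta$ in $[0,\sigma/n]$. Then*

$$
\Pr[f(X+v)\ne f(X)]\le4n\sqrt u+2s\,u^{-3/2}.
$$

*Proof.* Join $0$ to $v$ by a path $v^0,\dots,v^K$ with steps of the form $\eta e_j$, $j\in Q$. Then $K\le1/u$, and $\|v^k\|_1\le\sigma$ for all $k$.

Let $R=\frac12\ln(1/u)$, and let $\Gamma$ be the event $\|G\|_\infty\le R$. Markov's inequality for $e^{\pm G_i}$ shows that $\Gamma$ fails with probability at most $2ne^{1/2-R}\le4n\sqrt u$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. If $\|y\|_\infty\le R$ and $\|w\|_1\le1$, then

$$
\varphi(y)/\varphi(y+w)=\exp\big(\langle y,w\rangle+\|w\|_2^2/2\big)\le e^{R+1/2}\le2/\sqrt u .
$$

Conditioning on $B$ and taking $w=v^k/\sigma$, we obtain for every measurable set $U$

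$$
\Pr[\Gamma\text{ and }X+v^k\in U]\le2u^{-1/2}\Pr[X\in U].
$$

Apply this to $U=\{x:f(x+\eta e_j)\ne f(x)\}$, where $\eta e_j=v^{k+1}-v^k$, and sum over the steps. □

*Proof of Theorem 2.* Let

$$
N=n\lceil n\Delta/\sigma+4\rceil,\qquad L=2N+2 .
$$

Let $m\ge1$ bound the running time of the PAC learner for $\mathcal C_N$ with error $\varepsilon/(2L)$ and failure probability $\delta/3$. These numbers do not depend on $u$, so we may now choose

$$
u=\left(\frac{\varepsilon\delta}{1200\,n^2m}\right)^2,\qquad\eta=u\sigma,\qquad\rho=\frac{\sigma u^2}{64}.
$$

*Choice of the synapses.* Apply Lemma 3 and assume that its conclusions hold. For $j\notin Q$, the candidate delays are the four numbers of the lemma, each moved to the nearest point of $[0,\Delta]$. For $j\in Q$, they are $\Delta$ and the multiples of $\sigma/n$ in $[0,\Delta]$. The hypothesis gets one synapse from input $j$ for each candidate. We repeat candidates so that there are exactly $N$ synapses, and we denote their activity vector by $\zeta(t)\in\{0,1\}^N$.

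For the analysis, select one candidate $\tilde d_j$ per input. For $j\notin Q$ take it within $2\eta$ of $d_j$, and for $j\in Q$ take it in $[d_j,d_j+\sigma/n]$. Then

$$
\tilde d=d+v+r,
$$

where $v$ is as in Lemma 4 and $\|r\|_\infty\le2\eta$. Let $\tilde g\in\mathcal C_N$ be the rule that applies $g$ to the selected synapses. With this rule, the hypothesis would fire at time $\tilde f(X)=f(X+v+r)$.

Call $X$ *good* if $f(X+v)=f(X)$ and all events of the original neuron on input $X+v$ are more than $10\eta$ apart. The two events of one synapse are always this far apart. Two different synapses violate the condition only if the difference of their starting times lies in a set of measure at most $60\eta$, which has probability at most $30u$. By Lemmas 3 and 4, $X$ fails to be good with probability at most

$$
348n^2\sqrt u+15n^2u\le400n^2\sqrt u=\frac{\varepsilon\delta}{3m}. \tag{8}
$$

If $X$ is good, the further shift by $r$ preserves the order of the events and leaves gaps greater than $6\eta$. Hence $|\tilde f(X)-f(X)|\le2\eta$, and so $|\tilde f(X)-Y|<3\eta$. For finite $Y$, the selected synapses have no event in $(\tilde f(X),Y+3\eta]$. It follows that

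$$
\tilde g(\zeta(t))=0\ \text{ for all } t\le Y-3\eta,\qquad\tilde g(\zeta(Y+3\eta))=1\ \text{ if } Y<\infty. \tag{9}
$$

*Learning the rule.* From an example $(X,Y)$ we form a list of $L$ labeled vectors. It contains the at most $2N+1$ values of $\zeta(t)$ for $t\le Y-3\eta$, labeled $0$. If $Y<\infty$, it also contains $\zeta(Y+3\eta)$, labeled $1$. The remaining places are filled with the zero vector, labeled $0$.

Draw $m$ new examples, choose one entry uniformly from each list, and run the PAC learner on these entries for $m$ steps. The chosen vectors are independent and identically distributed. By (8) and (9), with probability at least $1-\delta/3$ all their labels agree with $\tilde g$. The run then coincides with a run on a correctly labeled sample. Altogether, with probability at least $1-\delta$, we obtain a rule $\hat g$ that differs from $\tilde g$ on a random entry with probability at most $\varepsilon/(2L)$.

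For a fresh example, $\hat g$ agrees with $\tilde g$ on the entire list with probability at least $1-\varepsilon/2$. In particular $\hat g(0)=0$, since every list contains the zero vector. By (8), with probability at least $1-\varepsilon$ there is agreement on the list and $X$ is good. In this case (9) holds for $\hat g$. The neuron with rule $\hat g$ is then silent if $Y=\infty$, and otherwise it fires in $(Y-3\eta,Y+3\eta]$. Its error is at most $4\eta\le\varepsilon\sigma$.

The running time and $\sigma/\rho$ are polynomially bounded. Finite precision suffices: if all observed times are rounded to within $\rho$, the lags are still accurate to $\sigma u^2/16$, and the inequalities leading to (9) have enough slack.

*The converse.* Let $g\in\mathcal C_n$. Consider the neuron with rule $z_0\wedge z_{0'}\wedge g$ and all delays zero. Encode $y\in\{0,1\}^n$ by

$$
B_0=\tfrac12,\qquad B_{0'}=-\tfrac14,\qquad B_j=\begin{cases}0&\text{if }y_j=1,\\ \infty&\text{if }y_j=0.\end{cases}
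$$

Suppose that every jitter is less than $1/8$ in absolute value. Then the two gates are jointly active on the nonempty interval $[X_0,X_{0'}+1)$. Throughout this interval the other synapses have activity $y$. So the neuron fires at $X_0$ if $g(y)=1$ and is silent otherwise.

We can therefore turn $(y,g(y))$ into an example with its exact firing time, except with probability $p=2(n+2)\exp(-1/(128\sigma^2))$. Run the assumed learner with error $\varepsilon\delta/6$ and failure probability $\delta/3$. Take $\sigma=\varepsilon\delta/(Cn)$, with a constant $C$ so large that its running time $q$ satisfies $qp\le\varepsilon\delta/6$.

With probability at least $1-2\delta/3$, the hypothesis fires exactly when $g(y)=1$, up to error $\varepsilon\delta/3$ over $y$ and $G$. Fix one randomly drawn $G$. By Markov's inequality, the resulting Boolean function has error at most $\varepsilon$, except with probability $\delta/3$. □

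The theorem applies directly to the multiplicative and divisive interactions that motivate the model.

**Corollary 5.** *Fix integers $c$ and $k$. The following neurons are learnable from firing times.*

*(a) All neurons whose clusters have at most $c$ synapses, with unknown delays, real weights, threshold, clusters, and interactions. The hypothesis again has clusters of size at most $c$.*

*(b) All neurons with unknown delays and a potential of the form*

$$
P(z)=p_0(z)+\sum_{i=1}^k\frac{p_i(z)}{q_i(z)},
$$

*where the $p_i$ and $q_i$ are unknown real polynomials of degree at most $c$, and no $q_i$ has a zero in $\{0,1\}^n$.*

*Proof.* Polynomial threshold functions of fixed degree are halfspaces in polynomially many monomials. They are PAC learnable by linear programming [3], with hypotheses of the same degree.

In (a), each cluster contributes a function of at most $c$ bits, so $P$ is a polynomial of degree at most $c$. Each nonconstant monomial of the hypothesis is realized by a cluster that contributes its coefficient when all of its synapses are active, and zero otherwise.

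In (b), $P-\theta$ has the same sign as $(P-\theta)\prod_iq_i^2$, a polynomial of degree at most $(2k+1)c$. □

Some restriction on the clusters is needed, even if the interactions are constants.

**Corollary 6.** *Consider neurons with threshold $1$ and at most $n$ clusters of arbitrary size, each contributing $1$ when all of its synapses are active and $0$ otherwise. These are learnable from firing times if and only if DNF formulas are PAC learnable.*

*Proof.* Their rules are the monotone DNF formulas with at most $n$ terms, a class that is closed under gating. Any DNF formula is brought into this form by introducing variables for the negated literals and adding irrelevant ones. Apply Theorem 2. □

## 6 Inputs without Jitter

If the firing times are exact and the potential has small integer coefficients, neither jitter nor a bound on the delays is needed. In this section times are rational, and the running time is also polynomial in their bit length.

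**Theorem 7.** *Fix $c$. Consider neurons for which $P-\theta$ is a polynomial of degree at most $c$ with integer coefficients of total absolute value at most $M$. Under every input distribution, one can find from exact firing times, with probability $1-\delta$ and in time polynomial in $n,M,1/\varepsilon,1/\delta$, a hypothesis with $\Pr[\hat f(X)\ne f(X)]\le\varepsilon$.*

*Proof.* Draw $m_1=\lceil(4n/\varepsilon)\ln(4n/\delta)\rceil$ examples and record every pair $(j,a)$ in which $a$ is a finite observed lag of input $j$. There are at most $L=nm_1$ pairs. We call the finite times $X_j+a$ the *probes* of an input $X$.

With probability $1-\delta/2$, we have recorded each pair $(j,d_j+b)$, $b\in\{0,1\}$, that occurs with probability at least $\varepsilon/(4n)$. In that case $f(X)$ is a probe or $\infty$ with probability at least $1-\varepsilon/2$.

For a probe $t\le f(X)$ we know $g(z(t))$: it is $1$ exactly if $t=f(X)$. This label is a function of the point $s=(t-X_1,\dots,t-X_n)$. If $\alpha_I$ are the coefficients of $P-\theta$, it is given by the sign of

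$$
\frac12+\sum_{|I|\le c}\alpha_I\prod_{i\in I}\mathbf 1[d_i\le s_i<d_i+1]. \tag{10}
$$

From each further example, choose uniformly one of $L$ slots holding the recorded pairs. If the slot yields no probe $t\le f(X)$, use the point $(-\infty,\dots,-\infty)$ with label $0$.

Let $\mathcal B$ consist of the $\pm1$-valued indicators of boxes in at most $c$ coordinates, their negatives, and the constants $\pm1$. Expression (10) has absolute value at least $1/2$, and it is a combination of members of $\mathcal B$ with total weight at most $M+1/2$. Under every weighting of a sample, some member of $\mathcal B$ therefore has correlation at least $1/(2M+1)$ with the sign of (10). On $m$ points the best member is found by exhaustive search in time $(nm)^{O(c)}$.

AdaBoost [7] thus produces a consistent weighted majority of $r=O(M^2\log m)$ members. As $\mathcal B$ has VC dimension $O(\log 2n)$, these majorities have VC dimension $O(r\log(2r)\log(2n))$. By the VC bound for consistent hypotheses [3], a polynomial $m$ gives error at most $\varepsilon/(2L)$ with probability $1-\delta/2$.

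Let $\hat f(X)$ be the first probe classified as positive, or $\infty$ if there is none. With probability at least $1-\varepsilon/2$, all probes $t\le f(X)$ are classified correctly. If in addition $f(X)$ is a probe or $\infty$, then $\hat f(X)=f(X)$. □

## 7 Coarse Labels and Hidden Neurons

Theorem 2 uses firing times of the neuron itself, measured more finely than the jitter. Neither requirement can be dropped.

We use the assumption of local pseudorandom generators with polynomial stretch. It states that for every $s>1$ there is a predicate of constant arity such that Goldreich's generator, on a random hypergraph with $k$ vertices and $k^s$ hyperedges, cannot be distinguished from random with advantage more than $1/3$ in polynomial time. Daniely and Vardi [6, Theorem 3.1] prove that under this assumption, for every function $\ell(k)\to\infty$, DNF formulas with $k$ variables and $\ell(k)$ terms are not PAC learnable.

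**Theorem 8.** *Under this assumption, neither of the following can be learned in polynomial time from $\sigma$-jittered inputs with $\sigma=1/n$. This holds even with linear interactions and all delays equal to zero.*

*(a) A single neuron, from examples of resolution $\sigma\ln n$.*

*(b) A network with one hidden neuron and one output neuron, from the exact firing times of the output neuron.*

The construction gives each term of a formula its own time slot, an idea due to Maass and Schmitt [11].

*Proof.* It suffices to treat monotone formulas in $k$ variables with nonempty terms $I_1,\dots,I_\ell$, where $\ell=\lceil(\ln k)^{1/4}\rceil$. Use $n=2k\ell+1$ inputs and put $\lambda=\sigma(\ln k)^{2/3}$. For large $k$,

$$
(2\ell+2)\lambda\le\min\{\sigma\ln n,\ 1/4\}.
$$

For every term $i$ and variable $l$ there are two inputs. On an assignment $y$ they are silent if $y_l=0$. Otherwise their times before jitter are $2i\lambda$ and $(2i+1)\lambda$. Their weights are $1/|I_i|$ and $-1/|I_i|$ if $l\in I_i$, and zero otherwise. The last input has time $1/2$ before jitter and weight zero. The threshold is $1$. Note that the encoding of $y$ does not depend on the formula.

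Except with probability $2n\exp(-(\ln k)^{4/3}/8)=k^{-\omega(1)}$, every jitter is less than $\lambda/2$ in absolute value. In this case, for $i=1,\dots,\ell$ in turn, the potential rises to the fraction of true variables in $I_i$ and returns to zero. One time unit later, when the pulses end, it runs through the negatives of these values. So the neuron fires if and only if $y$ satisfies the formula, and it does so within $(0,(2\ell+2)\lambda)$.

For (a), the label $0$ for satisfying assignments and $\infty$ for the others has resolution $\sigma\ln n$.

For (b), feed this neuron and the last input into an output neuron with both weights $1$ and threshold $2$. The output neuron fires at the time of the last input if $y$ is satisfying, and it is silent otherwise.

In both cases, polynomially many examples can be simulated from labeled assignments, with negligible total probability of error. A learner run with small constant $\varepsilon$ and $\delta$ then predicts the formula with small constant error under every distribution. As in Theorem 2, we fix a random jitter to make the prediction deterministic. Boosting [7] turns this into a PAC learner, contradicting the result of [6]. □

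## 8 Discussion

The pseudo-dimension bounds of [15] treat delays and weights alike, as parameters to be counted. For efficient learning their roles differ. The delays can be dealt with first, one input at a time, by a procedure that knows nothing about the clusters or their interactions. All remaining difficulty lies in a Boolean function. The reason is that the neuron fires at the *first* moment at which its rule is satisfied. An event that helps it to fire just after another event must be the trigger, and so it shows itself.

Theorem 2 does not say that all delays are recovered. A delay whose variation leaves the output unchanged under the given distribution cannot be recovered. The hypothesis also has more synapses than the target, and we have made no attempt to reduce the degree of the polynomials. Label errors are assumed to be small in time, so missing or spurious spikes are not covered. The target must have one synapse per input, since the proof shifts a delay by shifting an input.

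For clusters of bounded size, we have shown that either jitter or small integer coefficients suffice. We do not know whether learning from exact firing times remains efficient when both assumptions are dropped.

## 9 Conclusion

No nonlinear synaptic interaction can conceal a relevant delay from the correlogram of a neuron with slightly jittered inputs. As a consequence, learning such a neuron from its firing times is polynomially equivalent to learning its firing rule. Clusters of bounded size and a bounded number of divisive branches are efficiently learnable with arbitrary real parameters. Unrestricted conjunctive clusters are exactly as hard as DNF formulas.

It remains to be seen how far the distinction between triggering and vetoing extends to smooth postsynaptic pulses, for which the firing time need not coincide with any input event.
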